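# ORDER SELECTION FOR SAME-REALIZATION PREDICTIONS: A PHASE TRANSITION AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

Ing and Wei [*Ann. Statist.* **33** (2005) 2423–2474] showed that AIC predicts the next value of an observed scalar AR($\infty$) series asymptotically as well as the best nonrandom order. They left open how AIC compares with the best data-dependent order, conjectured that another criterion can outperform it, and asked for a multivariate theory. We address these questions for stationary $d$-dimensional AR($\infty$) processes. We assume short memory, i.i.d. noise with all moments and a polynomially decaying characteristic function, and a maximal order that is large but polynomially smaller than $\sqrt n$. As the order varies, the least squares forecasts follow a $d$-dimensional Brownian motion plus an independent bias, and this produces a phase transition. If $d\le2$, the excess prediction error of AIC exceeds that of the best data-dependent order by a factor tending to infinity. If $d\ge3$, this factor is bounded under conditions on the bias that cover all causal, invertible vector ARMA processes of infinite autoregressive order. For these processes it is asymptotically at least $d/(d-2)$, and it is $1+O(1/d)$ for Gaussian noise and a fixed decay rate. For exponentially or algebraically decaying bias, we prove that multivariate AIC matches the best nonrandom order. We also construct a criterion that, in every dimension, ties with AIC in the exponential case and strictly outperforms it in the algebraic case. This proves the conjecture for algebraic decay.

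## 1. Introduction

Fitting autoregressions of several orders to one series gives several forecasts of its next value, and one of them must be chosen. Shibata [18] showed that no choice is asymptotically better than that of AIC, if the fitted model is applied to an independent copy of an infinite-order autoregressive [AR($\infty$)] process. Ing and Wei [12] considered *same-realization* prediction, in which the observed series itself is forecast. For scalar series they proved that AIC matches the best nonrandom order.

This is a weaker optimality than Shibata's, because a criterion can now look at the very observations from which the forecast is computed. Three questions remained in [12]. Does AIC match the best *data-dependent* order? Their simulations suggested that it does not. Can a feasible criterion, aimed at the conditional prediction error, outperform AIC? They conjectured that it can. What happens for vector series? We shall see that the answer to the first question depends sharply on the dimension.

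Let $x_1,\dots,x_n$ be observations from a stationary process in $\mathbb R^d$, with $d$ fixed, satisfying

$$x_t+\sum_{i=1}^\infty A_ix_{t-i}=e_t,\tag{1.1}$$

where the $e_t$ are i.i.d. with mean zero and covariance matrix $\Sigma>0$. Let $K_n$ be the maximal order and $N=n-K_n$. For $1\le k\le K_n$, regress $x_{t+1}$ on $X_t(k)=(x_t',\dots,x_{t-k+1}')'$ by least squares over $K_n\le t\le n-1$. Let $\hat x_{n+1}(k)$ be the resulting forecast and $\hat\Sigma_k$ the residual covariance matrix, with divisor $N$. The order $\hat k_n^A$ minimizes

$$\mathrm{AIC}(k)=\log\det\hat\Sigma_k+2d^2k/n .$$

Write $|y|_\Sigma^2=y'\Sigma^{-1}y$ and $\mu_t=-\sum_{i\ge1}A_ix_{t+1-i}$. The second-order mean-squared prediction error (MSPE) of a forecast $\tilde x_{n+1}$ based on $x_1,\dots,x_n$ is

$$R_n(\tilde x_{n+1})=E|x_{n+1}-\tilde x_{n+1}|_\Sigma^2-d=E|\tilde x_{n+1}-\mu_n|_\Sigma^2 .$$

We abbreviate $R_n(\hat x_{n+1}(\hat k))$ to $R_n(\hat k)$. Let $R_n^{\min}$ be the infimum of $R_n(\hat k)$ over all measurable functions $\hat k$ of the data with values in $\{1,\dots,K_n\}$, and put

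$$r_n^*=R_n(\hat k_n^A)/R_n^{\min}.\tag{1.2}$$

In the terminology of [12], AIC is *strongly asymptotically efficient* if $r_n^*\to1$.

Section 2 lists the assumptions, (A.1)–(A.3), under which all our results are proved. In Section 3 we approximate the whole path $k\mapsto\hat x_{n+1}(k)$ by a Brownian motion in $\mathbb R^d$ plus an independent bias (Theorem 1). A vector version of the efficiency theorem of [12] follows when the best nonrandom order is asymptotically unique (Theorem 2).

Section 4 contains the main results. For $d\le2$ the path is recurrent. Order selection can then imitate any forecast whose squared error is uniformly integrable on the scale of AIC's MSPE, and $r_n^*\to\infty$ (Theorem 3). For $d\ge3$ the path is transient as the order increases, and $r_n^*$ is bounded under either of two conditions on the bias (Theorem 4). In particular, for causal, invertible vector ARMA processes of infinite autoregressive order,

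$$r_n^*\ \text{is bounded}\iff d\ge3 .$$

Theorem 5 gives constants for exponentially and algebraically decaying bias. Theorem 6 gives an explicit criterion that ties with AIC in the first case and is strictly better in the second. Proofs are in Section 5, and limitations are discussed in Section 6.

Later work in the same-realization setting, such as Ing [9] on possibly finite orders and Ing, Sin and Yu [10] on integrated processes, keeps the best nonrandom order as the benchmark. Jirak and Köstenberger [13] extend Shibata's independent-realization theory to general weakly dependent processes. For vector series, see Lewis and Reinsel [14] for nonrandom growing orders and Findley and Wei [8] for AIC with fixed orders. The idea of letting the selected model depend on the forecast origin is that of focused selection [3], applied to autoregressions in [2]. The gain of averaging over selection in nested regressions is studied in [4, 17, 19], where selection does not depend on the point of prediction. To our knowledge, the role of the dimension has not been observed before.

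## 2. Preliminary results

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$ do not depend on $n$ or $k$.

Let $\mu_t(k)=-\sum_{i\le k}A_i(k)x_{t+1-i}$ be the best linear predictor of $x_{t+1}$ from $X_t(k)$, and set $A_i(k)=0$ for $i>k$. Define

$$S_t(k)=\Sigma^{-1/2}\{\mu_t-\mu_t(k)\},\qquad \Gamma(k)=ES_t(k)S_t(k)',\qquad g(k)=\operatorname{tr}\Gamma(k),$$

$$L_n(k)=d^2k/N+g(k).$$

Let $k_n^*$ minimize $L_n(k)$ over $1\le k\le K_n$, and put $L_n^*=L_n(k_n^*)$ and $\nu_n=NL_n^*$.

**(A.1)** $\det(I+\sum_iA_iz^i)\ne0$ for $|z|\le1$; $\sum_ii^b|A_i|^2<\infty$ for some $b>2$; and $A_i\neq0$ for infinitely many $i$.

**(A.2)** $e_t$ has finite moments of all orders, and $|E\exp(\mathrm iu'e_t)|=O(|u|^{-s})$ as $|u|\to\infty$, for some $s>0$.

**(A.3)** $K_n^{2+\delta}=O(n)$ for some $\delta>0$, and $K_n/\nu_n\to\infty$.

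REMARK 1. By (A.1), $\sum i^{1/2}|A_i|<\infty$. The weighted Wiener lemma ([1], Section 3.8) gives $x_t=\sum_{i\ge0}B_ie_{t-i}$ with $\sum i^{1/2}|B_i|<\infty$. The eigenvalues of the spectral density are therefore bounded away from $0$ and $\infty$. Together with the optimality of $\mu_t(k)$, this yields

$$g(k)\asymp\sum_i|A_i-A_i(k)|^2\asymp\sum_{i>k}|A_i|^2=O(k^{-b}).\tag{2.1}$$

By Cauchy–Schwarz, $\sup_k\sum_i|A_i-A_i(k)|<\infty$, so the processes $\{S_t(k)\}_t$ have uniformly bounded spectral densities. Since $g(k)>0$ for all $k$, we have $\nu_n\to\infty$. The second part of (A.3) is automatic if $K_n\ge cn^{1/3}$, because then $\nu_n=O(n^{1/(b+1)})$.

We use two known moment inequalities.

PROPOSITION 1. *Assume (A.2) and let $q\ge2$. For nonrandom matrices $C_t$ and $M_{tu}$,*

$$\Big\|\sum C_te_t\Big\|_q\le C\Big\|\sum C_te_t\Big\|_2,\qquad \Big\|\sum\{e_t'M_{tu}e_u-Ee_t'M_{tu}e_u\}\Big\|_q\le C\Big(\sum|M_{tu}|^2\Big)^{1/2}.$$

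*If $y_t,z_t$ are scalar stationary linear filters of $\{e_t\}$ and the spectral density of $z_t$ is bounded by a fixed constant, then*

$$\Big\|\sum_{t=1}^m(y_tz_t-Ey_tz_t)\Big\|_q\le C\sqrt m\,\|y_0\|_2 .$$

The first two bounds follow from Burkholder's inequality in the form $\|\sum D_t\|_q^2\le C\sum\|D_t\|_q^2$ for martingale differences. For the third, take $\Sigma=I$. Then $\sum|M_{tu}|^2$ is the trace of the product of the two $m\times m$ autocovariance matrices. See also [7].

PROPOSITION 2 (Móricz [15], Theorem 1). *Let $q>2$ and $h_1\le\dots\le h_m$. If $\|V_k-V_l\|_q\le|h_k-h_l|^{1/2}$ for all $k,l$, then $\|\max_{k,l}|V_k-V_l|\|_q\le C_q(h_m-h_1)^{1/2}$.*

We also use two facts about standard Brownian motion $W$ in $\mathbb R^d$ ([16], Section 3.2). If $d\le2$, then $W([T,\infty))$ is almost surely dense in $\mathbb R^d$ for every $T$. If $d\ge3$, then

$$P\Big(\inf_{t\ge1}|W(t)|\le\rho|W(1)|\ \Big|\ W(1)\Big)=\rho^{d-2}\quad(0<\rho\le1),\qquad\text{so}\quad E\inf_{t\ge1}|W(t)|^2=d-2.\tag{2.2}$$

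## 3. Asymptotic expressions for the forecast path and the MSPE of AIC

Put $Z_n(k)=\Sigma^{-1/2}\{\hat x_{n+1}(k)-\mu_n\}$, so that $R_n(\hat k)=E|Z_n(\hat k)|^2$.

THEOREM 1. *Assume (A.1)–(A.3). There is $\gamma\in(0,1/4]$ with the following property. For each large $n$, one can realize on one probability space the process $\{x_t\}$, a standard Brownian motion $W$ in $\mathbb R^d$, and a copy $\{S(k)\}_k$ of $\{S_n(k)\}_k$ independent of $W$, such that*

$$\big|Z_n(k)-\{W(dk/N)-S(k)\}\big|\le\Omega_n\,\frac{L_n(k)^{1/2}}{\{NL_n(k)\}^{\gamma}},\qquad1\le k\le K_n,\tag{3.1}$$

*where $\limsup_nE\Omega_n^q<\infty$ for every $q$.*

Since $E|W(dk/N)-S(k)|^2=L_n(k)$, it follows that $R_n(k)/L_n(k)\to1$ uniformly in $k$. Thus $L_n^*$ is asymptotically the MSPE of the best nonrandom order. To identify the MSPE of AIC exactly, we use a uniqueness condition, which plays the role of (K.6) in [12].

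**(A.4)** For nonrandom orders $k_n$, $L_n(k_n)/L_n^*\to1$ implies $k_n-k_n^*=o(\nu_n)$.

EXAMPLE 1 (Exponential decay). Suppose that, for some integer $r_0$,

$$g(k+r_0)\le g(k)/2\qquad\text{for all }k\ge1.\tag{3.2}$$

Every causal, invertible vector ARMA process satisfies (3.2). Indeed, the shifted sequences $(A_{k+i})_{i\ge1}$ span a finite-dimensional subspace of $\ell^2$. On this subspace the powers of the shift tend to zero in norm, and (2.1) applies.

Comparing $k_n^*$ with $k_n^*+r_0$ and with $k_n^*-1$ gives

$$g(k_n^*)\le2d^2r_0/N,\qquad g(k_n^*-1-jr_0)\ge2^jd^2/N.\tag{3.3}$$

Hence $\nu_n\sim d^2k_n^*$, and $L_n(k)=O(L_n^*)$ forces $k\ge k_n^*-O(\log k_n^*)$. So (A.4) holds.

EXAMPLE 2 (Algebraic decay). Suppose that, for some $\beta>2$,

$$k^\beta\Gamma(k)\to M\ne0.\tag{3.4}$$

Every rank of $M$ occurs, as one sees by stacking independent scalar processes. Put

$$\kappa_n=(\beta N\operatorname{tr}M/d^2)^{1/(\beta+1)},\qquad \sigma_n^2=d\kappa_n/N,\qquad M_0=dM/\operatorname{tr}M .$$

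Then $L_n(\lceil t\kappa_n\rceil)/\sigma_n^2\to d(t+t^{-\beta}/\beta)$ locally uniformly on $(0,\infty)$. Both terms of $L_n$ are monotone, so $k_n^*\sim\kappa_n$, $L_n^*\sim d\sigma_n^2(\beta+1)/\beta$, and (A.4) holds.

THEOREM 2. *Assume (A.1)–(A.3). Then $cL_n^*\le R_n(\hat k_n^A)\le CL_n^*$ for all large $n$. If (A.4) also holds, then $R_n(\hat k_n^A)/L_n^*\to1$.*

## 4. Performances of AIC, the best data-dependent order and a new criterion

Let $R_n^+$ be defined like $R_n^{\min}$, but with $\hat k$ restricted to $[k_n^*,K_n]$. Put $\bar\mu_n=E(\mu_n\mid x_1,\dots,x_n)$. Then

$$R_n(\hat k)=E|\hat x_{n+1}(\hat k)-\bar\mu_n|^2_\Sigma+E|\bar\mu_n-\mu_n|_\Sigma^2 ,$$

and the last term is at most $g(n)=o(L_n^*)$. Minimizing inside the first expectation gives

$$R_n^{\min}=E\min_{k}|Z_n(k)|^2+o(L_n^*),\qquad R_n^+=E\min_{k\ge k_n^*}|Z_n(k)|^2+o(L_n^*).\tag{4.1}$$

Strong efficiency is thus a question of how close the path in (3.1) comes to the origin.

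THEOREM 3. *Assume (A.1)–(A.3) and $d\le2$.*

(i) *$R_n^{\min}\le R_n^+=o(L_n^*)$, and $r_n^*\to\infty$.*

(ii) *Let $\tilde x_{n+1}$ be any forecast for which $|\tilde x_{n+1}-\mu_n|^2/L_n^*$ is uniformly integrable, and let $\tilde k_n$ minimize $|\hat x_{n+1}(k)-\tilde x_{n+1}|$. Then $R_n(\tilde k_n)=R_n(\tilde x_{n+1})+o(L_n^*)$.*

By (ii), whatever averaging, shrinkage or a nonlinear method achieves on this scale in dimension one or two can also be achieved by selecting an order.

THEOREM 4. *Assume (A.1)–(A.3) and $d\ge3$.*

(i) *$\liminf_nR_n^+/L_n^*>0$.*

(ii) *Suppose in addition that either (3.2) holds, or*

$$s>2\quad\text{and}\quad\lambda_3(\Gamma(k))\ge c\,g(k)\ \text{ for all }k,\tag{4.2}$$

*where $\lambda_3$ is the third largest eigenvalue. Then $\liminf_nR_n^{\min}/L_n^*>0$ and $\limsup_nr_n^*<\infty$.*

Under (A.1)–(A.3) alone, therefore, the orders above $k_n^*$ offer an unbounded gain if and only if $d\le2$. Condition (4.2) requires no regularity of decay. For instance, it holds for three or more independent copies of any scalar Gaussian process satisfying (A.1). The next theorem gives constants, and shows that some condition is needed in Theorem 4(ii).

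THEOREM 5. *Assume (A.1)–(A.3).*

(i) *In Example 1 with $d\ge3$, $R_n^+/L_n^*\to1-2/d$. If the noise is Gaussian, then also*

$$\liminf_n\frac{R_n^{\min}}{L_n^*}\ge1-\frac{2+4\log(1+7r_0)}d .$$

(ii) *In Example 2, suppose that $\operatorname{rank}M\le2$ or $s>2$. Let $\mathcal Y(t)=W_1(t)-M_0^{1/2}W_2(t^{-\beta}/\beta)$, where $W_1,W_2$ are independent standard Brownian motions in $\mathbb R^d$. Then*

$$\lim_n\frac1{r_n^*}=\frac{\beta}{d(\beta+1)}\,E\inf_{t>0}|\mathcal Y(t)|^2 ,$$

*and this limit is positive if and only if $\operatorname{rank}M\ge3$.*

Theorems 2–5 have the following immediate consequence.

COROLLARY 1. *For a causal, invertible vector ARMA process satisfying (A.1)–(A.3), $r_n^*\to\infty$ if $d\le2$, whereas*

$$\frac d{d-2}\le\liminf_nr_n^*\le\limsup_nr_n^*<\infty\qquad\text{if }d\ge3 .$$

*For Gaussian noise, $\limsup_nr_n^*\le d/\{d-2-4\log(1+7r_0)\}$ whenever the denominator is positive.*

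The order attaining $R_n^{\min}$ depends on the unknown process. We now show that part of its advantage can be realized from the data.

Fix $0<t_0<\dots<t_J$ with $t_{j_0}=1$ for some $0<j_0<J$. Put $k_j=\min\{\lceil t_j\hat k_n^A\rceil,K_n\}$, $\hat\Sigma=\hat\Sigma_{\hat k_n^A}$ and $\hat C_j=\hat\Sigma_{k_{j-1}}-\hat\Sigma_{k_j}$. Define

$$\tilde x_{n+1}=\hat x_{n+1}(k_0)+\sum_{j=1}^J\Big\{I-\frac{d(k_j-k_{j-1})}N\hat\Sigma\hat C_j^{-1}\Big\}\{\hat x_{n+1}(k_j)-\hat x_{n+1}(k_{j-1})\},\tag{4.3}$$

$$\mathrm{CPE}(k)=|\hat x_{n+1}(k)-\tilde x_{n+1}|^2_{\hat\Sigma}.$$

The weights in (4.3) are a blockwise form of the matrix shrinkage of Efron and Morris [5]. Let $\hat k_n^P$ minimize CPE over $\{k_0,\dots,k_J\}$. As a safeguard, put $\hat k_n^P=\hat k_n^A$ instead if $\hat\Sigma$ or some $\hat C_j$ is singular, or if

$$\max_j|\hat x_{n+1}(k_j)-\hat x_{n+1}(\hat k_n^A)|_{\hat\Sigma}^2>(\hat k_n^A)^2/n.\tag{4.4}$$

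THEOREM 6. *Assume (A.1)–(A.3), and let $d\ge1$ and the grid be arbitrary. In Example 1, $R_n(\hat k_n^P)/R_n(\hat k_n^A)\to1$. In Example 2,*

$$\lim_n\frac{R_n(\hat k_n^P)}{R_n(\hat k_n^A)}=\vartheta<1,$$

*where $\vartheta$ depends only on $\beta$, $M_0$ and the grid. If moreover $\operatorname{rank}M\le2$, then as $t_0\to0$, $t_J\to\infty$ and $\max_jt_j/t_{j-1}\to1$,*

$$\vartheta\to\frac{\pi\beta}{(\beta+1)^2\sin\{\pi/(\beta+1)\}}\cdot\frac{\operatorname{tr}M_0^{1/(\beta+1)}}d .\tag{4.5}$$

REMARK 2. CPE stands for conditional prediction error. In the Gaussian limit for Example 2, $\mathrm{CPE}(k_j)$ equals the conditional expectation of $|Z_n(k_j)|^2$ given the differences between the $J+1$ forecasts, up to a constant free of $j$. So it is a criterion of the kind conjectured in Section 6 of [12], although it does not estimate the conditional MSPE consistently. For $d=1$, (4.5) is the familiar ratio between optimal linear shrinkage and optimal truncation (compare [17, 19]). It is about $0.833$ when $\beta=3$.

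## 5. Proofs

All the procedures are equivariant under nonsingular linear maps, except that Theorem 3(ii) uses a fixed norm, whose choice is immaterial. We therefore take $\Sigma=I$.

We drop the subscript $n$ from $K,L,k^*,\nu,Z$, write $\hat k=\hat k_n^A$, and put $\ell_k=NL(k)$. Note that $\max(k,\nu)\le\ell_k\le Cn$. The notation $V\lesssim a$ means that, for every $q$, $\|V\|_q\le C_qa$ for all large $n$ and all $k\le K$. Since $\ell_k\ge k$, summing $q$th moments for large $q$ shows that

$$V_k\lesssim\ell_k^{-2\gamma}\quad\text{implies}\quad\max_k\ell_k^\gamma|V_k|\lesssim1.\tag{5.1}$$

LEMMA 1. *Let $V=\sum C_te_t\in\mathbb R^p$ have covariance matrix at least $vI$. If $0<\alpha\le s$ and $\alpha<p$, then $\sup_yP(|V-y|\le\rho\sqrt v)\le C\rho^\alpha$ for all $\rho>0$, where $C$ does not depend on the $C_t$.*

PROOF. Take $v=1$, and let $\phi$ be the characteristic function of $e_t$. Near zero, $|\phi(u)|\le e^{-|u|^2/4}$. Also $|\phi(u)|<1$ for $u\neq0$, because $\phi$ vanishes at infinity. With (A.2), this gives $|\phi(u)|\le(1+c|u|^2)^{-s/2}$ for all $u$. Hence

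$$|Ee^{\mathrm iu'V}|\le\prod_t(1+c|C_t'u|^2)^{-s/2}\le(1+c|u|^2)^{-s/2}\le C|u|^{-\alpha}.$$

Therefore

$$P(|V-y|\le\rho)\le CEe^{-|V-y|^2/(2\rho^2)}\le C\rho^p\int|u|^{-\alpha}e^{-\rho^2|u|^2/2}du\le C\rho^\alpha.\qquad\square$$

Projecting on the leading eigenvector of $\Gamma(k)$, we obtain

$$\sup_yP\{|S_n(k)-y|\le\rho\,g(k)^{1/2}\}\le C\rho^\alpha\tag{5.2}$$

for some $\alpha>0$. Under (4.2) we project on the three leading eigenvectors, and (5.2) holds with some $\alpha>2$.

Let $G(k)$ be the inverse of the lower triangular Cholesky factor of $EX_t(k)X_t(k)'$. By Remark 1, $G(k)$ and its inverse have bounded operator norms. The vector $U_t=U_t(k)=G(k)X_t(k)$ has identity covariance, and consists of the first $dk$ coordinates of $U_t(K)$. With sums over $K\le t\le n-1$, put

$$Q=\frac1N\sum U_tU_t',\qquad\Xi=\frac1N\sum e_{t+1}U_t',\qquad\Psi=\frac1N\sum S_t(k)U_t'.$$

The normal equations give

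$$Z(k)=(\Xi+\Psi)Q^{-1}U_n-S_n(k).\tag{5.3}$$

Let $m=\lceil\sqrt n\rceil$. Define $Q^\circ$ and $\Xi^\circ$ by omitting the terms with $t\ge n-m$, as in Lemma 7 of [12]. Put $\varepsilon=(K/\sqrt n)^{1/2}$, which is $O(n^{-c})$ by (A.3).

LEMMA 2. *We have*

$$\Xi,\ \Xi^\circ\lesssim\sqrt{k/N},\qquad\Xi-\Xi^\circ\lesssim\sqrt{km}/N,\qquad\Psi\lesssim\sqrt{kg(k)/N},$$

$$|Q-I|_{\rm op},\ |Q^\circ-I|_{\rm op}\lesssim k/\sqrt N,\qquad|Q-Q^\circ|_{\rm op}\lesssim(m+k\sqrt m)/N,$$

*and $|Q^{-1}|_{\rm op}\le|(Q^\circ)^{-1}|_{\rm op}\lesssim1$.*

PROOF. For the displayed bounds, remove the factors $G(k)$ and apply Proposition 1 to each centered entry, noting that $ES_t(k)X_t(k)'=0$.

For the inverse we adapt the covering argument of [8, 11]. It suffices to take $k=K$. Let $\lambda$ be the least eigenvalue of $Q^\circ$. Given $\{e_j:j\le t-K\}$, the vector $X_t(K)$ is a constant plus a block triangular matrix applied to $(e_t',\dots,e_{t-K+1}')'$. The inverse of this matrix has norm at most $1+\sum|A_i|$. Thus, for a unit vector $u$, the conditional variance of $u'U_t$ is at least $c$. By Lemma 1, the conditional probability of $|u'U_t|\le2\rho$ is at most $C\rho^\alpha$.

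Apply this successively at $t=K,2K,\dots,TK$, where $T=\lfloor(n-m-1)/K\rfloor$. Taking a $\rho^2$-net of the unit sphere gives

$$P(N\lambda\le\rho^2)\le(3/\rho^2)^{dK}(C\rho^\alpha)^T+P\Big(\max_{j\le T}|U_{jK}|>1/\rho\Big).$$

We have $T/K\to\infty$ and $U_t\lesssim\sqrt K$. So for every $p$ and all large $n$, the right side is at most $C_p\rho^p$ for all $\rho\le1/n$. Hence $1/\lambda\lesssim n^3$. Also $P(\lambda<1/2)=O(n^{-p})$ for every $p$, because $|Q^\circ-I|_{\rm op}\lesssim\varepsilon^2$. The Cauchy–Schwarz inequality now gives $1/\lambda\lesssim1$. $\square$

The next lemma uses a martingale embedding in the spirit of [6].

LEMMA 3. *The process can be realized together with a $d\times dK$ matrix $\xi$ of i.i.d. $N(0,1)$ entries, such that $(\xi,\{e_t\}_{t\le n-m})$ is independent of $\{e_t\}_{t>n-m}$ and*

$$\sqrt N\,\Xi^\circ-\xi(k)\lesssim\sqrt{k\varepsilon},$$

*where $\xi(k)$ consists of the first $dk$ columns of $\xi$.*

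PROOF. Realize $e_{t+1}$ as a fixed measurable function of $w_{t+1}-w_t$, where $w$ is a two-sided scalar Brownian motion. Martingale representation gives $e_{t+1}=\int_t^{t+1}H_u\,dw_u$. The matrices $V_{t+1}=\int_t^{t+1}H_uH_u'\,du$ are i.i.d. with mean $I$, and $V_{t+1}$ is independent of the past at time $t$. They have all moments by the Burkholder–Davis–Gundy inequality.

Take $k=K$ and consider the continuous martingale

$$\mathcal M_v=N^{-1/2}\int_K^vU_{\lfloor u\rfloor}\otimes H_u\,dw_u,\qquad K\le v\le n-m .$$

Its terminal value is $\sqrt N\operatorname{vec}\Xi^\circ$, and

$$\langle\mathcal M\rangle_{n-m}=Q^\circ\otimes I+N^{-1}\sum_{t=K}^{n-m-1}U_tU_t'\otimes(V_{t+1}-I).$$

Each entry of the last term is a martingale sum and is $\lesssim N^{-1/2}$. Hence $|\langle\mathcal M\rangle_{n-m}-I|_{\rm op}\lesssim\varepsilon^2$. The event $\mathcal A$ that this norm is less than $\varepsilon$ therefore has probability $1-O(n^{-p})$ for every $p$.

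Let $\tau$ be the first time at which $|\langle\mathcal M\rangle|_{\rm op}$ reaches $1+\varepsilon$, with $\tau=n-m$ if it never does. With an independent standard normal vector $\zeta$, define

$$\sqrt{1+\varepsilon}\,\operatorname{vec}\xi=\mathcal M_\tau+\{(1+\varepsilon)I-\langle\mathcal M\rangle_\tau\}^{1/2}\zeta .$$

Optional stopping of a bounded martingale gives $E\exp(\mathrm iu'\mathcal M_\tau+u'\langle\mathcal M\rangle_\tau u/2)=1$. Hence $\operatorname{vec}\xi$ is exactly standard normal.

On $\mathcal A$ we have $\tau=n-m$, and each coordinate of the added term is conditionally normal with variance at most $2\varepsilon$. Treating $\mathcal A^c$ by Cauchy–Schwarz, we find that the entries of $\sqrt N\Xi^\circ-\xi$ are uniformly $\lesssim\sqrt\varepsilon$. Minkowski's inequality completes the proof. $\square$

PROOF OF THEOREM 1. Replace the $e_t$ with $t\le n-m$ by independent copies. Let $\tilde x_t$, $\tilde U$ and $S(k)$ be the resulting versions of $x_t$, $U_n$ and $S_n(k)$. They are independent of $(\xi,\Xi^\circ,Q^\circ)$.

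Since $K\le m/2$ and $\sum_{i\ge m/2}|B_i|=O(m^{-1/2})$,

$$U_n-\tilde U\lesssim\sqrt{k/m}\le\varepsilon .$$

Next, $S_n(k)-S(k)=\sum_i\{A_i(k)-A_i\}(x_{n+1-i}-\tilde x_{n+1-i})$. Use Young's convolution inequality for $i\le m/2$ and (2.1) for $i>m/2$. This gives

$$S_n(k)-S(k)\lesssim\sqrt{g(k)/m}+m^{-b/2}\le Cn^{-c}\sqrt{L(k)},$$

because $b>2$ and $L(k)\ge1/n$.

The difference between $(\Xi+\Psi)Q^{-1}U_n$ and $\xi(k)\tilde U/\sqrt N$ is the sum of five terms. Lemmas 2 and 3 and Hölder's inequality bound them as follows:

$$\begin{aligned}
\Psi Q^{-1}U_n&\lesssim\varepsilon^2\sqrt{g(k)},\\
\{\Xi Q^{-1}-\Xi^\circ(Q^\circ)^{-1}\}U_n&\lesssim\sqrt k\,\Big\{\frac{\sqrt{km}}N+\sqrt{\frac kN}\,\frac{m+k\sqrt m}N\Big\}\le C\varepsilon\sqrt{k/N},\\
\Xi^\circ(Q^\circ)^{-1}(U_n-\tilde U)&\lesssim\varepsilon\sqrt{k/N},\\
\Xi^\circ\{(Q^\circ)^{-1}-I\}\tilde U&\lesssim\varepsilon^2\sqrt{k/N},\\
\{\Xi^\circ-\xi(k)/\sqrt N\}\tilde U&\lesssim\sqrt{\varepsilon k/N}.
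\end{aligned}$$

In the last two lines we condition on the matrix, which is independent of $\tilde U$, and use $\|D\tilde U\|_q\le C|D|$ for nonrandom $D$.

Given $\{\tilde x_t\}$, the sequence $\xi(k)\tilde U(k)/\sqrt N$ has independent centered Gaussian increments. Its covariance at $k$ is $T_kI$, where $T_k=|\tilde U(k)|^2/N$. Interpolating by independent Brownian bridges, we can write it as $W(T_k)$. Here $W$ is a standard Brownian motion conditionally on $\{\tilde x_t\}$, and so is independent of $\{\tilde x_t\}$.

The quadratic form $|\tilde U(k)|^2$ in the noise has as its matrix a projection of rank $dk$. Proposition 1 gives $T_k-dk/N\lesssim\sqrt k/N$, whence

$$W(T_k)-W(dk/N)\lesssim k^{1/4}N^{-1/2}\le\ell_k^{-1/4}\sqrt{L(k)}.$$

Since $\ell_k\le Cn$, every error above is $\lesssim\ell_k^{-2\gamma}\sqrt{L(k)}$ for some $\gamma>0$. Now apply (5.3) and (5.1). $\square$

From now on put $Y(k)=W(dk/N)-S(k)$ and $h(k)=d^2k/N-g(k)$. The function $h$ is increasing. Since $S$ has orthogonal increments, Proposition 1 gives $Y(k)-Y(l)\lesssim|h(k)-h(l)|^{1/2}$. By Proposition 2, for any nonrandom set $\mathcal K$ of orders,

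$$\max_{k,l\in\mathcal K}|Y(k)-Y(l)|\lesssim\{\operatorname{diam}h(\mathcal K)\}^{1/2},\qquad\max_{k,l\in\mathcal K}|S(k)-S(l)|\lesssim\{\operatorname{diam}g(\mathcal K)\}^{1/2}.\tag{5.4}$$

Define the shells $I_i=\{k\le K:2^iL^*\le L(k)<2^{i+1}L^*\}$, $i\ge0$. As $|h|\le L$, (3.1) and (5.4) give, uniformly in $i$,

$$\max_{k\in I_i}|Z(k)|\lesssim\sqrt{2^iL^*}.\tag{5.5}$$

LEMMA 4. *Let $\hat E=N^{-1}\sum e_{t+1}e_{t+1}'$. After decreasing $\gamma$ and enlarging $\Omega_n$ in Theorem 1, we have, for all $k\le K$,*

$$\big|\hat\Sigma_k-\hat E-\Gamma(k)+(dk/N)I\big|\le\Omega_n\ell_k^{-\gamma}L(k),\qquad|\hat E-I|+K/N\le\Omega_n\ell_k^{-\gamma}.\tag{5.6}$$

*The event $\mathcal E_n=\{\Omega_n\le\nu^{\gamma/2}\}$ has probability $1-O(\nu^{-p})$ for every $p$. On it, $L(\hat k)\le(1+\eta_n)L^*$ for nonrandom $\eta_n\to0$. Moreover, $Z(\hat k)\lesssim\sqrt{L^*}$ and $\hat k\lesssim\nu$.*

PROOF. We have

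$$\hat\Sigma_k=N^{-1}\sum\{e_{t+1}+S_t(k)\}\{e_{t+1}+S_t(k)\}'-(\Xi+\Psi)Q^{-1}(\Xi+\Psi)'.$$

By Proposition 1 and Remark 1, the first term differs from $\hat E+\Gamma(k)$ by $\lesssim\sqrt{g(k)/N}\le\ell_k^{-1/2}L(k)$. By Lemmas 2 and 3, the subtracted term differs from $\xi(k)\xi(k)'/N$ by $\lesssim n^{-c}L(k)$. Also $\xi(k)\xi(k)'-dkI\lesssim\sqrt k$ and $\hat E-I\lesssim N^{-1/2}$. So (5.1) gives (5.6).

Put $F(k)=\log\det\{I+\Gamma(k)\}+d^2k/N$. The matrices $\Gamma(k)$ are bounded and nonnegative definite, so

$$\max\{c,1-L(k)\}\,L(k)\le F(k)\le L(k).$$

The smooth function $(E,D)\mapsto\log\det(E+D)-\log\det E$ vanishes at $D=0$. Replacing $E=\hat E$ by $I$ therefore changes it by $O(|\hat E-I||D|)$. Taking $D=\hat\Sigma_k-\hat E$ and expanding about $\Gamma(k)$, we obtain from (5.6) that

$$|\mathrm{AIC}(k)-\log\det\hat E-F(k)|\le C\Omega_n\ell_k^{-\gamma}L(k)\qquad\text{whenever }\Omega_n\ell_k^{-\gamma}\le c.\tag{5.7}$$

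On $\mathcal E_n$ this holds for all $k$. It gives first $L(\hat k)\le CL^*$ and then, since $L^*\to0$, $L(\hat k)\le(1+\eta_n)L^*$.

Now suppose that $I_i$ is nonempty and $\Omega_n\le c2^{i\gamma}$, with $c$ small. By (5.7), $\mathrm{AIC}(k)-\log\det\hat E\ge c'2^iL^*$ on $I_i$. By concavity of $\log\det$ and (5.6),

$$\mathrm{AIC}(k^*)-\log\det\hat E\le\operatorname{tr}\{\hat E^{-1}(\hat\Sigma_{k^*}-\hat E)\}+2L^*\le C2^{i\gamma}L^*.$$

So $\hat k\notin I_i$ once $i$ exceeds a constant. By Markov's inequality, $P(\hat k\in I_i)\le C_p2^{-ip}$ for every $p$. The last two claims follow by summing over $i$, using (5.5), Hölder's inequality and $k\le2^{i+1}\nu$ on $I_i$. $\square$

PROOF OF THEOREM 2. Lemma 4 gives the upper bound, and also the uniform integrability of $|Z(\hat k)|^2/L^*$.

Under (A.4), the function $h(k)=2d^2k/N-L(k)$ varies by $o(L^*)$ on $\{k:L(k)\le(1+\eta_n)L^*\}$. So (3.1) and (5.4) give $Z(\hat k)-Z(k^*)=o_p(\sqrt{L^*})$, and hence $R_n(\hat k)/L^*\to1$.

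For the lower bound without (A.4), let $\mathcal K=\{k:L(k)\le(1+\eta)L^*\}$ for a small fixed $\eta$. Let $k'$ be its least element and $u=-S(k')/|S(k')|$. Then

$$u'Y(k)/\sqrt{L^*}=w(dk/\nu)-u'S(k)/\sqrt{L^*},$$

where $w$ is a standard scalar Brownian motion independent of $S$.

If $k\in\mathcal K$ and $dk/\nu\le\eta$, then $g(k)/L^*$ and $g(k')/L^*$ lie in $[1-d\eta,1+\eta]$. By (5.2) and (5.4), we can choose $c_0>0$ and then $\eta$ so that, with probability at least $3/4$, $-u'S(k)\ge2c_0\sqrt{L^*}$ for all such $k$. With probability at least $3/4$, also $\max_{\mathcal K}|S(k)|\le C_0\sqrt{L^*}$ for a suitable $C_0$.

Independently, with a fixed positive probability, $w\ge-c_0$ on $[0,\eta]$ and $w\ge C_0+c_0$ on $[\eta,2]$. On the intersection of these events, $\min_{\mathcal K}|Y(k)|\ge c_0\sqrt{L^*}$. Since $P(\hat k\in\mathcal K)\to1$, (3.1) yields $R_n(\hat k)\ge cL^*$. $\square$

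PROOF OF THEOREM 3. We first show that, for all $\rho,a>0$,

$$P\Big(\sup_{|y|\le a}\ \min_{k\ge k^*}\big|Z(k)/\sqrt{L^*}-y\big|\le3\rho\Big)\to1.\tag{5.8}$$

By scaling, $Y(k)/\sqrt{L^*}=W_1(dk/\nu)-S(k)/\sqrt{L^*}$ for a standard Brownian motion $W_1$. Fix $\eta>0$ and an integer $T$. By recurrence we can choose $1=H_0<\dots<H_T$ with the following property. For each $j$, with probability at least $1-\eta$, the set $W_1([dH_{j-1},dH_j])$ comes within $\rho$ of every point of the ball of radius $a+\eta^{-1/2}$.

For large $n$, all orders in $[\nu,H_T\nu]$ lie in $[k^*,K]$ and satisfy $g(k)\le L^*$. So there is a nonrandom $j$, depending on $n$, such that $g$ varies by at most $L^*/T$ on $[H_{j-1}\nu,H_j\nu]$. By (5.4), $S(k)/\sqrt{L^*}$ stays within $\rho$ of its initial value on this interval with probability at least $1-C/(T\rho^2)$. That initial value has norm at most $\eta^{-1/2}$ with probability at least $1-\eta$.

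The mesh $d/\nu$ tends to zero, and the error in (3.1) is uniformly $o_p(\sqrt{L^*})$ on these orders. The probability in (5.8) is thus at least $1-2\eta-C/(T\rho^2)-o(1)$. Letting $T\to\infty$ and $\eta\to0$ proves (5.8).

Because (5.8) is uniform in $y$, it applies to any tight sequence of random targets. For $\tilde x_{n+1}$ as in (ii), it gives $\min_k|\hat x_{n+1}(k)-\tilde x_{n+1}|^2=o_p(L^*)$. Comparison with $k=k^*$ gives uniform integrability, so the expectation is $o(L^*)$. Minkowski's inequality proves (ii). The same argument with target $y=0$, together with (4.1) and Theorem 2, proves (i). $\square$

LEMMA 5. *Let $d\ge3$. Let $\mathcal K=\mathcal K_\eta=\{k:d^2k/N\ge\eta L(k)\}$ for a fixed $\eta>0$, or let $\mathcal K=\{1,\dots,K\}$ and assume (3.2) or (4.2). Then there are $C,\theta>0$ such that, for all $x>0$ and $H\ge1$,*

$$\limsup_nP\big\{|Z(k)|\le x\sqrt{L^*}\text{ for some }k\in\mathcal K\text{ with }L(k)\ge HL^*\big\}\le C(x/\sqrt H)^\theta.$$

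PROOF. Put $v=2^iL^*$. We claim that, uniformly in $i$ and $n$,

$$P\Big(\min_{k\in\mathcal K\cap I_i}|Y(k)|\le\rho\sqrt v\Big)\le C\rho^\theta.\tag{5.9}$$

We may assume $\rho\le1$. For $k\in\mathcal K_\eta\cap I_i$, the Gaussian term of $Y(k)$ gives $P(|Y(k)|\le2\rho\sqrt v)\le C\rho^3$. For $k\in I_i\setminus\mathcal K_{1/2}$, we have $v/2<g(k)<2v$, and (5.2) bounds the same probability by $C\rho^\alpha$. Under (3.2) there are at most $2r_0$ such orders, and a union bound deals with them. Under (4.2) we may take $\alpha>2$.

It remains to treat a subset of $I_i$ on which the one-point bound has an exponent $\alpha>2$. Fix $\alpha'\in(2,\alpha)$. Divide the subset into at most $C\rho^{-\alpha'}$ groups, on each of which $h$ varies by at most $\rho^{\alpha'}v$. By (5.4), the oscillation of $Y$ on a group exceeds $\rho\sqrt v$ with probability at most $C_q\rho^{(\alpha'/2-1)q}$. Using one representative of each group, the total probability is at most

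$$C\rho^{-\alpha'}\{\rho^\alpha+\rho^{(\alpha'/2-1)q}\}.$$

For large $q$ this proves (5.9).

If $\Omega_n\le(2^i\nu)^{\gamma/2}$, then $|Z(k)-Y(k)|\le2(2^i\nu)^{-\gamma/2}\sqrt v$ on $I_i$. So (5.9) and Markov's inequality give

$$P\Big(\min_{k\in\mathcal K\cap I_i}|Z(k)|\le x\sqrt{L^*}\Big)\le C(x2^{-i/2})^\theta+C(2^i\nu)^{-\gamma\theta/2}.$$

Sum over all $i$ with $2^{i+1}>H$. $\square$

PROOF OF THEOREM 4. Part (ii) follows from Lemma 5 with $H=1$ and small $x$, together with (4.1) and Theorem 2.

For (i), let $\eta\le1/2$ and consider the orders $k\ge k^*$ outside $\mathcal K_\eta$. They satisfy $(1-\eta)L(k)<g(k)\le L^*$. Hence $L(k)\le2L^*$ and $g(k)>L^*/2$, and $h$ varies by at most $3\eta L^*$ on them. By (3.1), (5.2) and (5.4), the probability that one of them has $|Z(k)|\le\rho\sqrt{L^*}$ is at most $C\rho^\alpha+C\eta/\rho^2+o(1)$.

Choose $\rho$ and then $\eta$ to make this less than $1/4$. By Lemma 5, choose $x\le\rho$ so that $P(\min_{\mathcal K_\eta}|Z(k)|\le x\sqrt{L^*})<1/4$ for large $n$. Then $E\min_{k\ge k^*}|Z(k)|^2\ge x^2L^*/2$. $\square$

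The variables $|Z(k^*)|^2/L^*$ are uniformly integrable. So under (3.2) or (4.2), Lemma 5 also gives

$$\lim_{H\to\infty}\limsup_n\frac1{L^*}E\Big\{\min_{k:L(k)\le HL^*}|Z(k)|^2-\min_k|Z(k)|^2\Big\}=0.\tag{5.10}$$

The same holds with both minima restricted to $k\ge k^*$.

LEMMA 6. *In Example 2, $Z(\lceil t\kappa_n\rceil)/\sigma_n$ converges weakly to $\mathcal Y(t)$, in the uniform norm on each compact subinterval of $(0,\infty)$.*

PROOF. By (3.1) it suffices to consider $Y$. The function $h(\lceil t\kappa_n\rceil)/\sigma_n^2$ converges locally uniformly to $d(t-t^{-\beta}/\beta)$. Asymptotic equicontinuity then follows from (5.4) with $q=4$. Since $ES(k)S(l)'=\Gamma(\max(k,l))$, the covariances converge to those of $\mathcal Y$.

By Lyapunov's theorem, it remains to show that the coefficients $ES_n(k)e_t'$ are uniformly $o(\sqrt{g(k)})$ as $k\to\infty$. By (1.1) and $\sum|A_i|<\infty$, it suffices to show this for $ES_n(k)x_{n-i}'$, $i\ge0$.

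Let $u_1,u_2,\dots$ be the successive $d$-dimensional blocks of $U_n$. Then $S_n(k)=\sum_{j>k}\Phi_ju_j$ with $|\Phi_j|^2=g(j-1)-g(j)$, and

$$ES_n(k)x_{n-i}'=\sum_{k<j\le i+1}\Phi_j\,Eu_jx_{n-i}'.$$

For fixed $p$, the terms with $j>i+1-p$ contribute at most $Cp\max_{j>k}|\Phi_j|$. This is $o(\sqrt{g(k)})$, because $g(j)/g(j-1)\to1$. By Cauchy–Schwarz and the boundedness of $G$, the other terms contribute at most

$$C\sqrt{g(k)}\,\Big(\sum_{l\ge p}|Ex_lx_0'|^2\Big)^{1/2}.$$

Let $k\to\infty$ and then $p\to\infty$. $\square$

PROOF OF THEOREM 5. (i) Put $\sigma^2=dk^*/N$, so that $L^*\sim d\sigma^2$. Write $W(dk/N)=\sigma W_1(k/k^*)$ and $s_k=S(k)/\sigma$. By (3.1), (3.3) and (5.4), uniformly over orders with $L(k)\le HL^*$,

$$\frac{Z(k)}\sigma=\begin{cases}W_1(k/k^*)+o_p(1),&k\ge k^*,\\ W_1(1)-s_k+o_p(1),&k<k^*.\end{cases}$$

Then (4.1), (5.10) and (2.2) give $R_n^+/\sigma^2\to d-2$.

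Put $\chi_k=|W_1(1)|^2-|W_1(1)-s_k|^2$. The gain over $|W_1(1)|^2$ is at most the sum of the gains available on the two sides of $k^*$. Hence

$$R_n^{\min}/\sigma^2\ge d-2-E\max_{k<k^*}\chi_k^+-o(1).$$

Given $S$, we have $Ee^{\chi_k/2}=1$ and $Ee^{\chi_k/4}=e^{-|s_k|^2/8}$. Thus $E\{(e^{\chi_k/4}-1)^2\mid S\}\le|s_k|^2/4$, and

$$E\{(e^{\chi_k/4}-1)^+\mid S\}\le\min\{|s_k|/2,\ e^{-|s_k|^2/8}\}.$$

Let $v_k=g(k)/\sigma^2$. For Gaussian noise, $Ee^{-|s_k|^2/8}\le(1+v_k/4)^{-1/2}$. So $E(e^{\chi_k/4}-1)^+\le\min\{\sqrt{v_k}/2,\,2/\sqrt{v_k}\}$. By (3.2), these bounds sum to at most $2/(1-2^{-1/2})<7$ over each residue class modulo $r_0$. Jensen's inequality gives

$$E\max_k\chi_k^+\le4\log\Big\{1+\sum_kE(e^{\chi_k/4}-1)^+\Big\}\le4\log(1+7r_0).$$

(ii) Lemma 6, (4.1) and uniform integrability give

$$\limsup_nR_n^{\min}/\sigma_n^2\le E\inf_{t>0}|\mathcal Y(t)|^2 .$$

Suppose that $\operatorname{rank}M\le2$. As $t\downarrow0$, $W_1(t)\to0$, while $M_0^{1/2}W_2(t^{-\beta}/\beta)$ is recurrent in the column space $\mathcal V$ of $M$. Therefore

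$$\text{almost surely, the closure of }\{\mathcal Y(t):t>0\}\text{ contains }\mathcal V,\tag{5.11}$$

and the infimum is zero.

If $\operatorname{rank}M\ge3$ and $s>2$, then (4.2) holds. Now (5.10) and Lemma 6 give the matching lower bound, and Theorem 4 shows that the limit is positive. In both cases, Theorem 2 gives $R_n(\hat k)\sim d\sigma_n^2(\beta+1)/\beta$, which completes the proof. $\square$

PROOF OF THEOREM 6. We have $|\hat\Sigma|_{\rm op}\le N^{-1}\sum|x_{t+1}|^2\lesssim1$. Lemma 4 and the safeguard (4.4) then give $Z(\hat k_n^P)\lesssim\sqrt{\nu L^*}$. Call an event *negligible* if its probability is $O(\nu^{-p})$ for every $p$. Such events contribute $o(L^*)$ to both risks.

*Exponential decay.* Fix $t\in(t_0,1)$. On $\mathcal E_n$ we have $k_0\le tk^*$, $\hat k\le2k^*$ and $\hat\Sigma=I+o(1)$. For $k\le tk^*$, (3.3) gives $Ng(k)\ge2^{c\nu}$, and hence $g(k)\ge L(k)/2$. By (5.2),

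$$P\{|Y(k)|\le2\ell_k^{-\gamma/2}\sqrt{L(k)}\}\le C\ell_k^{-\alpha\gamma/2}.$$

Outside a negligible event, therefore, $N|Z(k)|^2\ge\ell_k^{1-\gamma}\ge2^{c\nu/2}$ for all $k\le tk^*$, while $N|Z(\hat k)|^2\le\nu^2$. The safeguard then applies and $\hat k_n^P=\hat k$. This proves the first claim.

*Algebraic decay.* On $\mathcal E_n$, $k_j/\kappa_n\to t_j$ uniformly. By (5.5), $|Z(\hat k_n^P)|^2\mathbf 1_{\mathcal E_n}/\sigma_n^2$ is uniformly integrable. Put

$$\Delta_j=t_j-t_{j-1},\quad M_j=M_0(t_{j-1}^{-\beta}-t_j^{-\beta})/\beta,\quad C_j=\Delta_jI+M_j,\quad\Lambda_j=M_jC_j^{-1}\qquad(1\le j\le J).$$

By (5.6), $\hat C_j/\sigma_n^2\to C_j$ in probability, so the matrix weights in (4.3) tend to $\Lambda_j$. The left side of (4.4) is $O_p(\kappa_n/n)$, so the safeguard is inactive with probability tending to one.

Let $V(t)=M_0^{1/2}W_2(t^{-\beta}/\beta)$, $b_j=V(t_{j-1})-V(t_j)$ and $D_j=\mathcal Y(t_j)-\mathcal Y(t_{j-1})$. The pairs $(b_j,D_j)$ are independent, with $\operatorname{Cov}D_j=C_j$ and $Eb_jD_j'=M_j$. By Lemma 6, the vectors $Z(k_j)/\sigma_n$ and $(\tilde x_{n+1}-\mu_n)/\sigma_n$ converge jointly to $\mathcal Y(t_j)$ and

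$$\Pi=\mathcal Y(t_0)+\sum_j\Lambda_jD_j=W_1(t_0)-V(t_J)+\sum_j(\Lambda_jD_j-b_j).$$

Since $\Lambda_jC_j=M_j$, the Gaussian vector $\Pi$ is uncorrelated with, and so independent of, $(D_1,\dots,D_J)$. On the other hand,

$$T_l:=\mathcal Y(t_l)-\Pi=\sum_{j\le l}(I-\Lambda_j)D_j-\sum_{j>l}\Lambda_jD_j$$

depends only on the $D_j$, and $|T_l|^2$ is the limit of $\mathrm{CPE}(k_l)/\sigma_n^2$.

The minimizer of $|T_l|$ is almost surely unique. To see this, let $u$ be a leading eigenvector of $M_0$. Then $\Lambda_ju=\lambda_ju$ with $1>\lambda_1>\dots>\lambda_J>0$. At $D_j=y_ju$ and for $l<l'$, the polynomial $|T_{l'}|^2-|T_l|^2$ equals

$$\Big(\sum_{l<j\le l'}y_j\Big)\Big(\sum_jc_jy_j\Big),\qquad c_j\in\{2-2\lambda_j,\ 1-2\lambda_j,\ -2\lambda_j\}.$$

At most one $c_j$ vanishes and $J\ge2$. So the polynomial is nonzero, and ties have probability zero.

The continuous mapping theorem and independence now give

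$$\frac{R_n(\hat k_n^P)}{\sigma_n^2}\to E|\Pi|^2+E\min_l|T_l|^2,\qquad\frac{R_n(\hat k)}{\sigma_n^2}\to E|\Pi|^2+E|T_{j_0}|^2=\frac{d(\beta+1)}\beta.\tag{5.12}$$

The matrix $I-\Lambda_{j_0}$ is invertible, so $(T_{j_0},D_{j_0+1})$ is a nondegenerate Gaussian vector in $\mathbb R^{2d}$. As $T_{j_0+1}=T_{j_0}+D_{j_0+1}$, we have $P(|T_{j_0+1}|<|T_{j_0}|)>0$. Hence $\vartheta<1$.

Finally, let $\operatorname{rank}M\le2$ and refine the grid as in the statement. The Gaussian vector $\Pi$ has bounded variance and lies within $|W_1(t_0)|$ of $\mathcal V$. By (5.11) and the continuity of $\mathcal Y$, $\min_l|T_l|\to0$ in probability. The convergence holds in $L^2$ as well, since $\min_l|T_l|\le|\mathcal Y(1)-\Pi|$. If $\omega_1,\dots,\omega_d$ are the eigenvalues of $M_0$, then

$$E|\Pi|^2=dt_0+\frac{dt_J^{-\beta}}\beta+\sum_j\Delta_j\operatorname{tr}\Lambda_j\ \to\ \sum_i\int_0^\infty\frac{\omega_i\,dt}{\omega_i+t^{\beta+1}}=\frac{\pi\sum_i\omega_i^{1/(\beta+1)}}{(\beta+1)\sin\{\pi/(\beta+1)\}}.$$

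With (5.12), this proves (4.5). $\square$

## 6. Discussion and concluding remarks

(1) *The source of the gain.* The proof of Theorem 1 shows that the dependence between the estimated coefficients and the latest observations is negligible. The two prediction problems differ because, in the same-realization setting, a criterion can use the values of the competing forecasts. The worth of this information is governed by recurrence. The transience in Theorem 4 comes from using one order for all $d$ equations: the proof of Theorem 3 still applies to any one or two coordinates of the forecast.

(2) *Assumptions.* For $d=1$, our conditions on the process are somewhat stronger than those of [12], which allow non-identically distributed noise and require only $\sum i^{1/2}|A_i|<\infty$ and Hölder continuous noise distributions. The dimension is fixed throughout. In particular, the $1+O(1/d)$ bound in Corollary 1 concerns the limit in $n$ for each $d$, with $r_0$ held fixed.

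(3) *What is not proved.* For $d\ge3$, we do not characterize the boundedness of $r_n^*$ for arbitrary processes. Theorem 5(ii) shows that a bias concentrated in one or two directions can make the underfitted forecasts recurrent. We compare CPE with AIC only in Examples 1 and 2, and we do not claim that it is optimal among feasible criteria. All results are asymptotic, and the finite-sample behavior of CPE has not been studied here.
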